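# HOW FAR CAN A QUERY-LOCAL CONFORMAL THRESHOLD BE REUSED? A SHARP LAW FOR OVERLAPPING EXCHANGEABLE POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph-local conformal prediction assumes that each query's test score is exchangeable with the safe part of its own calibration pool. Pools overlap, so these assumptions constrain one another. We ask what they imply when a threshold certified for one query is used for another, whose pool is mostly different. Let $\ell$ be the Euclidean length of the shortest path of probability vectors that moves from the first pool to the second, with every step inside some pool. For every family of pools, the coverage loss at miscoverage level $\beta$ is at most $(1+o(1))\,\ell\sqrt{2\beta(1-\beta)\log(1/\ell)}$ as $\ell\to0$. Every acyclic family with bounded overlap attains this constant, and every acyclic family attains the order. For graphs with volume doubling, including lattices of any dimension, we prove matching orders and two further laws. The loss averaged over the second pool has the smaller order $\ell^{3/2}$. Beyond a finite normalized distance, worst-case coverage tends to zero.

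## 1 INTRODUCTION

A perturbation screen produces many negative-control queries, each asserting that an intervention leaves a gene unaffected. Certified Graph-Local Conformal Prediction (CGLCP; Anonymous, 2027) gives each query an interval. It selects nearby interventions in a working graph, verifies a random subset, and corrects the conformal rank for the unsafe members that may remain. Verification is costly and does not always yield a finite interval: the reported finite-output rate on K562 data is 0.613. A scientist holding a finite threshold for one query may therefore want to use it for another.

CGLCP gives no guarantee for this reuse. Its exchangeability assumption, however, is made for every query, and neighboring queries share calibration scores. If all scores are independent, a chain of overlaps forces a common distribution and reuse is free. Under dependence, the union of two exchangeable pools need not be exchangeable, or even close to exchangeable in total variation. *How much coverage do the query-wise assumptions alone give to a borrowed threshold?*

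We call the two queries the *lender* and the *borrower*. We answer the question through an *overlap distance* $\ell$, which depends only on which safe items belong to which pools.

Our contributions are:

1. For an arbitrary family of pools, we bound the borrower's coverage loss in terms of $\ell$, in finite samples. Unsafe scores remain arbitrary, and no independence or mixing is assumed.
2. We find the worst-case loss with its exact leading constant for acyclic families with bounded overlap, such as balls of fixed radius in a tree. For all other acyclic families we find it within a constant factor.
3. For graphs with volume doubling, we show that cycles do not improve the order of the loss. We also prove a $3/2$-power law for the pool-averaged loss, and total loss of coverage beyond a finite normalized distance.

## 2 RELATED WORK

**Conformal Prediction with Contaminated Pools.** Clarkson et al. (2024) bound coverage under Huber contamination, and Bashari et al. (2025) clean a reference set with a limited label budget. Asiaee et al. (2026) and Anonymous (2027) study contamination caused by an imperfect causal graph. In these works the test score is exchangeable with the clean scores used to calibrate it. For a borrowed threshold, this link passes through other pools.

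**Conformal Prediction without Exchangeability.** Barber et al. (2023) bound coverage loss by total-variation distances under swaps, and Anonymous (2027, Appendix B) adapts this bound to contaminated pools. Remark 1 shows that it can be vacuous here. Oliveira et al. (2024) treat mixing sequences, and Barber & Pananjady (2025) obtain sharp bounds for them through switch coefficients. Our assumptions give no control of mixing. The local exchangeability of Campbell et al. (2023) is a different condition: it bounds the effect of nearby swaps on the whole joint law.

**Overlapping Marginals and Ordinal Reductions.** Our lower bounds use the gluing of consistent marginals along a tree (Vorob'ev, 1962) and its Gaussian form (Grone et al., 1984). Embrechts & Puccetti (2010) bound sums with overlapping marginals, and Jayram & Vondrák (2014) study pair laws that can be realized on every edge of a graph. To pass from rankings to scores we use a lemma of Gravin et al. (2023), which continues the Ramsey arguments of Moran et al. (1985). The norm in Lemma 1 is a zero-sum version of the overlapping group norm of Jacob et al. (2009). The exponent $3/2$ comes from the local fluctuations behind the Bahadur–Kiefer remainder (Kiefer, 1967). The hidden sign in Appendix A.7 resembles the direction variable of a lifted Markov chain (Diaconis et al., 2000).

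## 3 PROBLEM SETUP

### 3.1 Safe pools and borrowed thresholds

Fix a target gene. Condition on the non-score construction information, all latent memberships, and the verification records. Let $\mathcal A$ be the finite set of truly safe calibration items, with scores $R_i$. Each of finitely many safe queries $q$ has a test score $T_q$. It also has a nonempty *pool* $G_q\subseteq\mathcal A$, the safe part of its selected calibration set.

**Assumption 1 (Query-wise exchangeability).** *For every query $q$, the vector $((R_i)_{i\in G_q},T_q)$ is exchangeable.*

This is the CGLCP invariance assumption, imposed on each query. We call a joint law that satisfies it *admissible*. Our constructions use real scores, which an increasing transformation makes positive.

Fix $\beta\in(0,1)$, a lender $a$, and a borrower $b$. Put $M=|G_a|$ and $r=\lfloor\beta(M+1)\rfloor$. Let $Q$ be the $r$th largest score in $G_a$, with $Q=+\infty$ if $r=0$. This is the lender's conformal threshold computed from safe scores. Let $\Lambda$ be the fraction of scores in $G_b$ that exceed $Q$. Define
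$$
\Gamma=\sup\mathbb P\{T_b>Q\}-\beta,\qquad \overline\Gamma=\sup\mathbb E\Lambda-\beta,
$$
with suprema over admissible laws. Thus $\Gamma$ is the worst-case coverage loss for the borrower's test pair. The quantity $\overline\Gamma$ is the worst-case excess false-alarm rate when $Q$ screens the borrower's whole pool.

**Remark 1 (Swap bounds do not settle the question).** Take iid continuous calibration scores, and let $T_b$ copy a score in $G_a\setminus G_b$. This is admissible. Swapping $T_b$ with any other member of $G_a$ produces a singular law, so the average swap defect is $(M-1)/(M+1)$.

### 3.2 The overlap distance

Let $u_q$ be the uniform probability vector on $G_q$, and let $\|\cdot\|$ be the Euclidean norm. A *path* is a sequence of probability vectors $w_0,\dots,w_L$ on $\mathcal A$ such that $w_0=u_a$, each consecutive pair is supported in a common pool, and $w_L$ is supported in $G_b$. Define
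$$
\ell=\inf_{\text{paths}}\ \sum_{j=1}^L\|w_j-w_{j-1}\|.
$$
Suppose a chain of pools from $G_a$ to $G_b$ has consecutive overlaps of sizes $m_1,\dots,m_L$. Passing through the uniform vectors on these overlaps gives
$$
\ell\le2\sum_{j=1}^Lm_j^{-1/2}.\tag{1}
$$
Contamination enters $\ell$ only by removing members from pools.

We call the two queries *separated* if $|G_a\cap G_b|\le M/2$. Unless stated otherwise, asymptotic statements concern sequences of families with separated queries, fixed $\beta$, and $\ell\to0$. We write
$$
\sigma=\sqrt{\beta(1-\beta)},\qquad\theta=\sqrt{2\log(1/\ell)}.
$$

### 3.3 Acyclic families

A family is *acyclic* if its queries can be arranged in a tree so that, for every item, the queries whose pools contain it form a connected subtree. The *spine* is the tree path from $a$ to $b$. The family has *overlap at most $K$* if each pool on the spine meets at most $K$ other pools on the spine. For example, the radius-$\tau$ balls around the vertices of a tree form an acyclic family with overlap at most $4\tau$.

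## 4 SHARP EFFECT OF BORROWING A THRESHOLD

**Theorem 1 (Transfer bound).** *For every family of pools, the following hold.*

*(a) If $0<\ell<1$, then $\Gamma\le\ell(6+\theta/2)$.*

*(b) For separated queries, $\Gamma\le(1+o(1))\,\sigma\theta\ell$ as $\ell\to0$.*

*(c) For separated queries, $\overline\Gamma\le C\ell^{3/2}$, where $C$ is an absolute constant.*

If $\ell=0$, then $G_a\subseteq G_b$ and there is no loss.

**Corollary 1 (Reuse of a certified threshold).** *Run CGLCP for the lender with exact independent verification, certificate failure budget $\rho<\alpha$, and $\beta=(\alpha-\rho)/(1-\rho)$. Its threshold $\widehat q_a$ satisfies*
$$
\mathbb P\{T_b\le\widehat q_a\}\ge1-\alpha-(1-\rho)\Gamma
$$
*for arbitrary unsafe scores. The probability includes the verification sample.*

With full verification and all unsafe scores below the safe ones, $\widehat q_a=Q$. The lower bounds below therefore apply to the CGLCP threshold itself. They rest on a reduction from scores to ranks.

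**Proposition 1 (Only ranks matter).** *In an acyclic family, take a random linear order of all items and test points that is uniform on each $G_q\cup\{q\}$. For every $\varepsilon>0$, it can be coupled with admissible scores that are distinct and induce this order with probability at least $1-\varepsilon$.*

**Theorem 2 (Sharp coverage loss).** *Consider acyclic families with separated queries and $\ell\to0$.*

*(a) If the overlap is at most a fixed $K$, then*
$$
\Gamma=(1+o(1))\ \ell\sqrt{2\beta(1-\beta)\log(1/\ell)}.
$$

*(b) With no restriction on overlap, $\Gamma\ge(1-o(1))\,\phi(z_\beta)\,\theta\ell$. Here $\phi$ is the standard normal density and $z_\beta$ is its upper $\beta$-quantile.*

In case (a), the sizes of the pools and their intersection pattern affect the first-order loss only through $\ell$. In case (b), the upper and lower bounds differ by the factor $\sigma/\phi(z_\beta)$, about 1.71 at $\beta=0.1$.

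## 5 GRAPH-LOCAL POOLS

Now let safe items sit at the vertices of a finite connected graph. Each vertex carries a query, whose pool consists of the safe items within distance $\tau\ge1$. Let $D$ be the distance between lender and borrower.

### 5.1 Trees

**Corollary 2 (Regular trees).** *Fix $\tau\ge2$. Take a tree with one safe item per vertex, in which all vertices within distance $\tau$ of the spine have degree $k$. If $k,D\to\infty$ and $D^2=o(k^{\tau-1})$, then*
$$
\ell\sim\frac{D}{\sqrt{2k^{\tau-1}}},\qquad
\Gamma\sim D\sqrt{\frac{\beta(1-\beta)}{2k^{\tau-1}}\,\log\frac{k^{\tau-1}}{D^2}}.
$$

### 5.2 Graphs with volume doubling

A graph with cycles offers many chains between two queries, and one might expect their errors to average out. Under the next condition, this does not improve the worst-case order.

**Assumption 2 (Doubling at the pool radius).** *For integers $n$ and $K$, every ball of radius $\lfloor\tau/2\rfloor$ holds at least $n$ safe items, and every ball of radius $2\tau$ holds at most $Kn$.*

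Discrete tori with one item per vertex satisfy this with $K$ depending only on the dimension.

**Theorem 3 (Two loss rates and a finite horizon).** *Suppose Assumption 2 holds with $K$ fixed and $n\to\infty$, and put $\zeta=D/(\tau\sqrt n)$. There are constants $C_0,C_1$ such that:*

*(a) If $D\ge C_0\tau$ and $\zeta\to0$, then*
$$
\ell\asymp\zeta,\qquad\Gamma\asymp\zeta\sqrt{\log(1/\zeta)},\qquad\overline\Gamma\asymp\zeta^{3/2}.
$$

*(b) If $\zeta\ge C_1$, then $\Gamma\to1-\beta$ and $\overline\Gamma\to1-\beta$. In particular, worst-case coverage tends to zero.*

*All constants depend only on $K$ and $\beta$.*

The two rates in (a) have different causes. A single test score can be coupled to a rare, large drift of the threshold, which produces the logarithm. In a pool average, first-order drift cancels, and only the change in drift between nearby ranks remains. Part (b) shows that this smaller effect can remove all coverage while $\zeta$ stays bounded.

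## 6 DISCUSSION

Query-wise exchangeability says a good deal about pairs outside a query's own pool. On a doubling graph, one certified threshold is asymptotically valid for each query within $o(\sqrt n)$ pool radii. At $C_1\sqrt n$ radii it can fail completely.

These are worst-case results, and we report no experiments. The extremal laws are strongly dependent, and Theorem 1(a) is too loose to help with pools of a few dozen members. The distance $\ell$ depends on latent memberships, although Eq. (1) needs only lower bounds on safe counts, which hypergeometric certificates can supply. We have not determined the exact constant for unbounded overlap or for graphs with cycles. We also do not claim that $\ell$ determines the loss in every cyclic family.

## A PROOFS

### A.1 Geometry of the overlap distance

For separated queries, the last vector of any path vanishes on at least half of $G_a$, so $\ell\ge(2M)^{-1/2}$. Every vector $w$ on a path of length at most $2\ell$ then has norm at most $M^{-1/2}+2\ell$. Hence
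$$
M^{-1}\le2\ell^2,\qquad\|w\|\le4\ell,\qquad|G_b|^{-1/2}\le4\ell.\tag{2}
$$
Since $\|w_L-u_b\|\le\|w_L\|$, appending $u_b$ gives an *extended path* from $u_a$ to $u_b$ of length at most $6\ell$.

For $v\in\mathbb R^{\mathcal A}$, write $\bar v_q=\langle v,u_q\rangle$. Call $v$ a *potential* if it vanishes on $G_b$ and $\sum_{i\in G_q}(v_i-\bar v_q)^2\le1$ for all $q$. If $f$ sums to zero and is supported in a pool, then $|\langle v,f\rangle|\le\|f\|$. Summing along a path gives $\bar v_a\le\ell$.

**Lemma 1 (Duality).** *An acyclic family with $\ell<\infty$ has a shortest path that uses only pools on the spine. It also has a potential with $\bar v_a=\ell$.*

*Proof.* Consider zero-sum vectors $f_q$ supported in $G_q$. Let $\ell^*$ be the minimum of $\sum_q\|f_q\|$ subject to $u_a+\sum_qf_q$ being supported in $G_b$. Grouping the steps of a path by pool gives $\ell^*\le\ell$.

On the space of restrictions of sums $\sum_qf_q$ to $\mathcal A\setminus G_b$, the least value of $\sum_q\|f_q\|$ is a norm. The restriction of $u_a$ has norm $\ell^*$. A norming functional for it, extended linearly and set to zero on $G_b$, is a potential with $\bar v_a=\ell^*$.

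Now take optimal $f_q$, and let $q_0,\dots,q_L$ be the spine. Put $y_0=u_a$. Let $y_{j+1}$ be $u_a$ plus the sum of those $f_q$ whose nearest spine vertex is among $q_0,\dots,q_j$.

For $j<L$, the vector $y_{j+1}$ is supported in the pools on the lender's side of the edge $q_jq_{j+1}$. It also equals $y_{L+1}$ minus the remaining $f_q$, so it is supported in the pools on the borrower's side. By acyclicity, its support lies in $G_{q_j}\cap G_{q_{j+1}}$. Thus $y_j$ and $y_{j+1}$ are both supported in $G_{q_j}$, and the total length is at most $\ell^*$.

Finally, project each $y_j$ onto the probability simplex. Its entries sum to one, so the projection is $(y_j-\lambda)_+$ for some $\lambda\ge0$. Projection enlarges neither supports nor distances, so we obtain a path of length at most $\ell^*$. ∎

**Lemma 2 (Copying).** *Suppose a map from the items of a family $\mathcal S$ to those of $\mathcal S'$ is injective on each pool and sends each pool into a pool. Suppose it sends the lender's and borrower's pools onto their counterparts. Then $\Gamma(\mathcal S)\ge\Gamma(\mathcal S')$, $\overline\Gamma(\mathcal S)\ge\overline\Gamma(\mathcal S')$, and $\ell(\mathcal S)\ge\ell(\mathcal S')$.*

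*Proof.* Start from admissible scores for $\mathcal S'$. Give each item the score of its image. Give each query the test score of a pool containing its image, matching borrower to borrower. The result is admissible and has the same $Q$, $T_b$, and $\Lambda$. The image of a path is a path of the same length. ∎

### A.2 Proof of Theorem 1

Assume $r\ge1$, since otherwise there is no miscoverage. Break ties with iid continuous variables, so that the order on each pool is uniform. Let $I_i$ indicate that item $i$ ranks above the $r$th highest item of $G_a$. Then $R_i>Q$ implies $I_i=1$, and
$$
\beta-2/M\le\langle u_a,I\rangle\le\beta.
$$
Take a path of length $\ell'$ with nonzero steps $f_j=w_j-w_{j-1}$, and put $\Delta=\sum_j\langle f_j,I\rangle$.

**The test score.** Fixed-weight conformal prediction is valid under exchangeability (Barber et al., 2023, Theorem 2). Give the test point the weight $\omega=\max_iw_L(i)$. That result then states, for $t\ge0$,
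$$
\mathbb P\Big\{\sum_iw_L(i)\mathbf 1\{R_i\ge T_b\}\le t\Big\}\le\frac{t+\omega}{1+\omega}.
$$
If $T_b>Q$, the sum is at most $\langle w_L,I\rangle\le\beta+\Delta$. Also, $\ell>0$ implies $G_a\not\subseteq G_b$, so $\ell'\ge1/M$ and $\omega\le1/M+\ell'\le2\ell'$. Therefore, for $y\ge0$,
$$
\mathbb P\{T_b>Q\}\le\beta+y+2\ell'+\mathbb P\{\Delta>y\}.\tag{3}
$$

**One step.** Fix a pool containing step $j$. Draw an independent sample of uniforms on $[0,1]$ and assign them to its items, giving smaller values to higher items. The order is uniform, so the assigned values $U_i$ are iid. On this pool, $I_i=\mathbf 1\{U_i\le t_j\}$ for a random $t_j\in[0,1]$. For any nonzero weight vector $f$ on the pool, define
$$
Y_f(u)=\sum_if_i\big(\mathbf 1\{U_i\le u\}-u\big),\qquad S_f=\sup_u|Y_f(u)|/\|f\|.
$$
Then $\langle f_j,I\rangle=Y_{f_j}(t_j)$.

The process $Y_f(u)/(1-u)$ is a martingale. Doob's inequality gives $\mathbb E\sup_{u\le h}Y_f(u)^2\le8h\|f\|^2$ for $h\le1/2$. By reflection, $\mathbb ES_f^2\le8$. Rotating the uniforms modulo one gives, for every $h>0$,
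$$
\mathbb E\sup_{|u-\beta|\le h}|Y_f(u)-Y_f(\beta)|^2\le32h\|f\|^2.\tag{4}
$$
Changing $U_i$ changes $S_f$ by at most $|f_i|/\|f\|$. The bounded-differences inequality therefore gives
$$
\mathbb Ee^{\lambda S_f}\le e^{3\lambda+\lambda^2/8}\qquad(\lambda\ge0).\tag{5}
$$
By Jensen's inequality, Eq. (5) also holds for any convex combination of such variables, whatever their dependence. Such a combination exceeds $3+y$ with probability at most $e^{-2y^2}$.

**Part (a).** Since $\Delta\le\sum_j\|f_j\|S_{f_j}$, we have $\mathbb P\{\Delta>\ell'(3+\theta/2)\}\le e^{-\theta^2/2}=\ell$. Substitute this in Eq. (3) and let $\ell'\downarrow\ell$.

**Part (c).** We may assume $\ell\le1$. Use an extended path. From $\langle w_j,I\rangle=t_j+Y_{w_j}(t_j)$ we get
$$
|t_j-\beta|\le2/M+\sum_k\|f_k\|S_{f_k}+\|w_j\|S_{w_j}.
$$
Equations (2) and (5) yield
$$
\mathbb P\{|t_j-\beta|>(34+10y)\ell\}\le e^{-2y^2}.\tag{6}
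$$
Now $\mathbb EY_{f_j}(\beta)=0$. Split according to the dyadic size of $|t_j-\beta|$, and apply Cauchy–Schwarz with Eq. (4):
$$
\mathbb EY_{f_j}(t_j)\le\sqrt{32\ell}\,\|f_j\|\Big(1+\sum_{k\ge0}2^{(k+1)/2}\,\mathbb P\{|t_j-\beta|>2^k\ell\}^{1/2}\Big).
$$
By Eq. (6), the series is bounded by an absolute constant. Summing over $j$ gives $\mathbb E\Lambda\le\mathbb E\langle u_b,I\rangle\le\beta+C\ell^{3/2}$.

**Part (b): reduction to an acyclic family.** Take a path of length at most $\ell+\ell^2$. List its pools in order, with $G_a$ first and $G_b$ last. Replace each item by one copy for every maximal run of consecutive pools containing it. The new family is an acyclic chain with separated queries, and the path lifts to it. By Lemma 2, its loss is at least $\Gamma$ and its distance lies in $[\ell,\ell+\ell^2]$. We may thus assume acyclicity and use the path and potential of Lemma 1. Equation (6) holds for this path too.

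**Part (b): shortest paths have flat steps.** We have $\ell=-\sum_j\langle v,f_j\rangle\le\sum_j\|f_j\|=\ell$. Equality in Cauchy–Schwarz forces
$$
f_j(i)=-\|f_j\|(v_i-\bar v_q)
$$
on the pool $G_q$ of step $j$. Moreover, $0\le\langle v,w_j\rangle\le\ell$ and $|\bar v_q-\langle v,w_j\rangle|\le\|w_j\|$, so $|\bar v_q|\le5\ell$.

Let $H=\{i:|v_i|>\sqrt\ell\}$ and take $\ell$ small. For $i\notin H$, we have $|f_j(i)|\le2\sqrt\ell\,\|f_j\|$. For $i\in H$, all nonzero $f_j(i)$ have the same sign, and $w_L(i)=0$ because $v$ vanishes on $G_b$. Hence $\sum_j|f_j(i)|=u_a(i)$ for these items. The potential constraint gives $|H\cap G_a|\le4/\ell$, so
$$
\sum_j\sum_{i\in H}|f_j(i)|\le\frac4{\ell M}\le8\ell.
$$
Let $g_j$ be $f_j/\|f_j\|$ with its entries on $H$ set to zero, and put $\xi_j=Y_{g_j}(t_j)$. Then $\Delta\le8\ell+\sum_j\|f_j\|\xi_j$.

**Part (b): the tail.** Put $\lambda=\theta/\sigma$ and $h=\sqrt\ell$. By Eqs. (5) and (6) and Cauchy–Schwarz, the event $|t_j-\beta|>h$ contributes $o(1)$ to $\mathbb Ee^{\lambda\xi_j}$. Off this event,
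$$
\xi_j\le(1-\beta+h)\sup_{u\le\beta+h}\frac{Y_{g_j}(u)}{1-u}.
$$
Apply Doob's $L^2$ inequality to the exponential submartingale. It bounds the remaining contribution by $4\,\mathbb E\exp(\lambda'Y_{g_j}(\beta+h))$, where $\lambda'=\lambda(1+o(1))$.

This expectation factors over items. We have $\lambda'\|g_j\|_\infty\to0$ and $\|g_j\|\le1$, so a second-order expansion of each factor gives, uniformly in $j$,
$$
\mathbb Ee^{\lambda\xi_j}\le\exp\big((1+o(1))\theta^2/2\big).
$$
For fixed $\varepsilon>0$ and small $\ell$, Jensen's and Markov's inequalities give
$$
\mathbb P\{\Delta>8\ell+(1+\varepsilon)\sigma\theta\ell\}\le e^{-(1+\varepsilon)\theta^2+(1+o(1))\theta^2/2}\le\ell.
$$
Equation (3) completes the proof. ∎

### A.3 Proof of Corollary 1

Let $B$ be the lender's unsafe count and $\overline B$ its certificate. CGLCP uses the $k$th smallest observed score, where $k=\overline B+\lceil(1-\beta)(M+B-\overline B+1)\rceil$. If $B\le\overline B$, then $k-B\ge(1-\beta)(M+1)$, so $\widehat q_a\ge Q$. This event has probability at least $1-\rho$, and Assumption 1 holds given the verification record. Coverage is therefore at least $(1-\rho)(1-\beta-\Gamma)=1-\alpha-(1-\rho)\Gamma$. ∎

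### A.4 Proof of Proposition 1

We first recall *gluing*. Suppose that measures of equal mass on the sets of an acyclic family agree on intersections. Add the sets one at a time along the tree. Each new set meets the earlier ones only within its parent, so we can draw its values conditionally on that intersection. This produces a joint measure with the given marginals. The same works for linear orders, since two orders that agree on their intersection have a common extension.

Let $N$ be the number of items and test points. Gravin et al. (2023, Lemma 2.4) prove the following. For every $\delta>0$, there is a finitely supported random sequence of integers $x_1<\dots<x_N$ such that any two subsequences of the same length have laws within $\delta$ in total variation.

Draw this sequence independently of the given order, and assign $x_k$ to the $k$th lowest element. Call the resulting law $P$. Let $\nu$ be the exchangeable law obtained by assigning the same values uniformly at random. Write $P_q$ and $\nu_q$ for the marginals on $G_q\cup\{q\}$. Both are within $\delta$ of the law of a uniformly permuted initial segment of $x$. Hence $d_{\rm TV}(P_q,\nu_q)\le2\delta$.

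On the support of $P$, define
$$
P'(y)=P(y)\prod_q\min\{1,\nu_q(y_q)/P_q(y_q)\},
$$
where $y_q$ is the restriction of $y$ to $G_q\cup\{q\}$. Then $P'\le P$ and $P'_q\le\nu_q$. The mass lost is at most $\sum_qd_{\rm TV}(P_q,\nu_q)\le2N\delta$.

The measures $\nu_q-P'_q$ are nonnegative and consistent. Glue them and add $P'$. The result has marginals exactly $\nu_q$, so it is admissible, and it is within $2N\delta$ of $P$. ∎

### A.5 Proof of Theorem 2

By gluing and Proposition 1, it suffices to construct a random order on the spine's pools and the borrower's test point, uniform on each required set. Here $\Lambda$ is the fraction of $G_b$ ranked above the $r$th highest item of $G_a$.

**Lemma 3 (Placing the test point).** *Suppose an order of the items is uniform on each spine pool. Let $E$ be an event of probability $p$, where $p\to0$ and $\ell=o(p)$. Suppose that, given $E$, the order on $G_b$ is within $o(1)$ of uniform in total variation, and $\Lambda\ge\beta+p$ with probability $1-o(1)$. Then $\Gamma\ge(1-o(1))p$.*

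*Proof.* Let $\pi$ be the conditional probability of $E$ given the order on $G_b$. Randomly thin $E$ where $\pi>p$, and enlarge it where $\pi<p$. This gives an event $E'$ of probability $p$ that is independent of that order, with $\mathbb P(E\cap E')=\mathbb E\min(\pi,p)=(1-o(1))p$.

On $E'$, draw $U$ uniformly from $[\beta,\beta+p]$. Off $E'$, draw it uniformly from the rest of $[0,1]$. Then $U$ is uniform and independent of the order on $G_b$. Insert the test point so that exactly $\lfloor U(|G_b|+1)\rfloor$ members of $G_b$ lie above it. The order on $G_b\cup\{b\}$ is now uniform.

The test point exceeds the threshold whenever $U<\Lambda'$, where $\Lambda'=\Lambda|G_b|/(|G_b|+1)=\Lambda-O(\ell^2)$. Along an extended path, $|\Lambda-\beta|\le2/M+\sum_j\|f_j\|S_{f_j}$. This bound used only uniformity of the orders, so $\mathbb E|\Lambda'-\beta|=O(\ell)$. The miscoverage is therefore at least
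$$
(1-o(1))p+\frac{\mathbb E[\mathbf 1_{(E')^c}\min(\Lambda',\beta)]}{1-p}\ge(1-o(1))p+\beta-O(\ell).\qquad∎
$$

We also use an elementary expansion. Let $\epsilon_i$ be iid with Lipschitz density $d$, and let $\mathbb P\{\epsilon_i>z\}=\beta$. Let $G$ be $G_a$ or $G_b$. Suppose that shifts $\delta_i$ with mean $\bar\delta$ satisfy $\sum_{i\in G}(\delta_i-\bar\delta)^2=O(\theta^2)$, and that $\bar\delta,y=O(\theta\ell)$. Then
$$
\frac1{|G|}\sum_{i\in G}\mathbf 1\{\epsilon_i-\delta_i>z-y\}=\beta+d(z)(y-\bar\delta)+O_{\mathbb P}(\ell).\tag{7}
$$
Indeed, by Eq. (2), the Taylor remainder in the mean is $O(\theta^2\ell^2)=o(\ell)$ and the standard deviation is $O(\ell)$.

Fix $\eta\in(0,1)$ and a potential with $\bar v_a=\ell$.

**Part (a).** Let $\chi(x)=(1-\beta)x_++\beta(-x)_+$. Take iid $\epsilon_i$ with the asymmetric Laplace density $\sigma^2e^{-\chi(x)}$, whose upper $\beta$-quantile is zero. Put $\lambda=\eta\theta/\sigma$ and start from the independent scores $\epsilon_i-\lambda v_i$.

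On a spine pool $G_q$, compare them with the iid scores $\epsilon_i-\lambda\bar v_q$. The log-likelihood ratio is
$$
\sum_{i\in G_q}\big[\chi(\epsilon_i-\lambda(v_i-\bar v_q))-\chi(\epsilon_i)\big].\tag{8}
$$
The function $t\mapsto\mathbb E[\chi(\epsilon-t)-\chi(\epsilon)]$ and its derivative vanish at zero. Its second derivative is the density, which is at most $\sigma^2$. So Eq. (8) has mean at most $\sigma^2\lambda^2/2=\eta^2\theta^2/2$. Since $\chi$ is 1-Lipschitz, every partial sum of Eq. (8) has variance at most $\lambda^2$.

Partition the items into *cells* according to the spine pools containing them. Each pool has at most $2^K$ cells, and each cell lies in at most $K+1$ pools. Call a cell *good* if, for every pool containing it, its part of Eq. (8) exceeds its mean by at most $\theta^{3/2}$. By Chebyshev's inequality, each cell is good with probability $1-O(1/\theta)$.

Condition every cell on being good, and let $P$ be the resulting law of the order. Cells remain independent, so the score marginal on each pool changes by $o(1)$ in total variation. Its density relative to the iid comparison law is now at most
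$$
2\exp\big(\eta^2\theta^2/2+2^K\theta^{3/2}\big)=\ell^{-\eta^2-o(1)}.
$$
Put $p=\eta^3\sigma\theta\ell$, and let $\nu_q$ now denote the uniform law on orders of $G_q$. For small $\ell$, the density bound gives $pP_q\le\nu_q$ on every spine pool. Glue the consistent measures $\nu_q-pP_q$ and add $pP$. The resulting order is uniform on every spine pool, and it has law $P$ given an event $E$ of probability $p$.

Apply Eq. (7) with $z=0$ and $y=\eta\lambda\ell$. Given $E$, the fractions of scores above $-y$ are
$$
\beta-(1-\eta)\sigma^2\lambda\ell+O_{\mathbb P}(\ell)\quad\text{in }G_a,\qquad
\beta+\eta^2\sigma\theta\ell+O_{\mathbb P}(\ell)\quad\text{in }G_b.
$$
Hence $Q\le-y$ and $\Lambda\ge\beta+p$ with probability $1-o(1)$. Since $v=0$ on $G_b$, the order there is within $o(1)$ of uniform. Lemma 3 gives $\Gamma\ge(1-o(1))\eta^3\sigma\theta\ell$. Let $\eta\uparrow1$ and combine with Theorem 1(b).

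**Part (b).** On each spine pool, define a centered Gaussian vector $(Z,(R_i)_{i\in G_q})$ by
$$
\operatorname{Var}Z=1,\qquad\operatorname{Cov}(R_i,R_k)=\mathbf 1\{i=k\}+s^2,\qquad\operatorname{Cov}(Z,R_i)=-\eta v_i.
$$
The Schur complement for $Z$ is at least $1-\eta^2(1+\bar v_q^2/s^2)$, which is positive for large $s$. These laws are consistent. Glue them, with $Z$ belonging to every set. This gives jointly Gaussian scores that are exchangeable on each pool.

Put $p=\eta^3\phi(z_\beta)\theta\ell$, and let $E$ be the event that $Z$ exceeds its upper $p$-quantile. This event is independent of the scores in $G_b$, because $v=0$ there. Given $E$, we have $Z/\theta\to1$ in probability.

A zero-sum $f$ supported in a pool has $\operatorname{Var}\langle f,R\rangle=\|f\|^2$. Along an extended path, the difference of pool means $\bar R_a-\bar R_b$ therefore has standard deviation at most $6\ell$. Regressing on $Z$ gives
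$$
\bar R_a-\bar R_b=-\eta\ell Z+O_{\mathbb P}(\ell),
$$
with a remainder independent of $Z$.

Let $g=(v_i-\ell)_{i\in G_a}$, so that $\|g\|\le1$, and let $\Pi$ be the centering projection. Given $Z=z$, the centered lender scores have law $N(-\eta zg,\Pi-\eta^2gg^\top)$. Their density relative to $N(-\eta zg,\Pi)$ is at most $(1-\eta^2)^{-1/2}$. The latter is the law of $\epsilon_i-\bar\epsilon-\eta zg_i$ for iid standard normal $\epsilon_i$, and $\bar\epsilon=O_{\mathbb P}(\ell)$. Equation (7) thus gives $Q-\bar R_a=z_\beta+o_{\mathbb P}(\theta\ell)$, uniformly for $0\le z\le2\theta$.

Given $E$, it follows that $Q\le\bar R_b+z_\beta-\eta^2\theta\ell$ with probability $1-o(1)$. The centered borrower scores form a centered iid normal sample. By Eq. (7),
$$
\Lambda\ge\beta+\eta^2\phi(z_\beta)\theta\ell-o_{\mathbb P}(\theta\ell).
$$
Apply Lemma 3 and let $\eta\uparrow1$. ∎

### A.6 Proof of Corollary 2

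Number the spine vertices $0,\dots,D$, and let $x(i)$ be the one nearest to item $i$. For each $j$, choose a set $B_j$ of $m=(k-2)(k-1)^{\tau-2}$ items with $x(i)=j$ at distance $\tau-1$ from $j$. The set $B_j\cup B_{j+1}$ lies in both $G_j$ and $G_{j+1}$. Passing through the uniform vectors on these sets gives $\ell\le D/\sqrt{2m}$.

Conversely, take $v_i=c\,(D-\tau-x(i))_+$, which vanishes on $G_b$. Consider a ball whose center has nearest spine vertex $j$. The sum of $(x(i)-j)^2$ over this ball is at most $2k^{\tau-1}(1+O(1/k))$. So $v$ is a potential for some $c\sim(2k^{\tau-1})^{-1/2}$, and $\ell\ge\bar v_a\ge c(D-2\tau)$. Now apply Theorem 2(a). ∎

### A.7 Proof of Theorem 3

Constants in this section depend only on $K$ and $\beta$.

**Upper bounds.** Choose queries along a geodesic at spacing at most $\tau$, using $\lceil D/\tau\rceil$ steps. Consecutive pools share a ball of radius $\lfloor\tau/2\rfloor$, so Eq. (1) gives $\ell\le4\zeta$. The queries are separated when $D>2\tau$. Theorem 1 then gives the upper bounds in (a).

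**Reduction to a chain of blocks.** Put $m=Kn$. Greedily color the items with $m$ colors so that items within distance $2\tau$ receive different colors. For any integer $L$ with $2\le L\le(D-\tau)/(2\tau)$, map item $i$ to
$$
\big(\text{color}(i),\ \min\{L,\lfloor\operatorname{dist}(i,a)/(2\tau)\rfloor\}\big).
$$
The target consists of blocks $A_0,\dots,A_L$ of size $m$. Its pools are the sets $A_{j-1}\cup A_j$, together with the images of $G_a$ in $A_0$ and of $G_b$ in $A_L$. Both images have size at least $m/K$. Lemma 2 applies, so it suffices to prove lower bounds for this chain.

The chain is acyclic with overlap at most two. The potential equal to $(L-j)\sqrt{2/m}$ on $A_j$, together with Eq. (1), shows that its distance has order $L/\sqrt m$. For the largest allowed $L$, this is of order $\zeta$. Lemma 2 and Theorem 2(a) now give the lower bounds on $\ell$ and $\Gamma$ in (a).

**Interleavings.** Order each block uniformly and independently. Encode the interleaving of $A_{j-1}$ and $A_j$ by $g^{(j)}=(g_1,\dots,g_{m+1})$. Here $g_x$ counts the members of $A_j$ between the $(x-1)$th and $x$th highest members of $A_{j-1}$, with the obvious meaning at the two ends.

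Suppose the interleavings are independent of the block orders, and each is uniform on the compositions of $m$ into $m+1$ nonnegative parts. Then every pool is uniformly ordered, however the interleavings depend on one another. Take any common extension, insert the test points at independent uniform ranks in their pools, and apply Proposition 1.

Let $X_0$ be the rank of the lender's threshold item within $A_0$, counted from the top. It is a shifted beta-binomial variable with mean $r(m+1)/(M+1)=\beta m+O(1)$ and variance $O(m)$. Define
$$
X_j=g^{(j)}_1+\dots+g^{(j)}_{X_{j-1}}.
$$
By transitivity, the top $X_j$ members of $A_j$ lie above the threshold for $j\ge1$. The order within $A_L$ is independent of $X_L$, so
$$
\mathbb E\Lambda\ge\mathbb EX_L/m.\tag{9}
$$

**Steering with a hidden sign.** Under the uniform law, the coordinates of $g$ are exchangeable with mean $m/(m+1)$. Their sum $g(J)$ over a set $J$ of size $k$ is beta-binomial, with variance at most $2k$. For disjoint $J,J'$ of size $k$, put
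$$
\gamma(k)=\tfrac12\mathbb E|g(J)-g(J')|,\qquad\psi(x)=\frac{|J\cap[1,x]|-|J'\cap[1,x]|}{k}.
$$
We have $\gamma(k)\asymp\sqrt k$. The upper bound follows from the variance. For the lower bound, condition on $N=g(J)+g(J')$. Then $g(J)$ is a mixture of binomials with $N$ trials, and $\mathbb E|2\,\mathrm{Bin}(N,t)-N|\ge c\sqrt N$ for every $t$. Since $\mathbb EN\ge k$ and $\mathbb EN^2\le8k^2$, the Paley–Zygmund inequality gives $\mathbb E\sqrt N\ge c\sqrt k$.

Choose deterministic sets $J_j,J_j'$ for each step, with corresponding $\gamma_j$ and $\psi_j$. Empty sets give an idle step, with $\gamma_j=\psi_j=0$. Draw one fair sign $\xi$. Given $\xi$, draw the interleavings independently, with densities
$$
1+\xi\operatorname{sgn}\big(g(J_j)-g(J'_j)\big)
$$
relative to the uniform law. Averaging over $\xi$ shows that each interleaving is uniform, as required. By exchangeability of the coordinates,
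$$
X_j=X_{j-1}+\xi\gamma_j\psi_j(X_{j-1})-\frac{X_{j-1}}{m+1}+e_j.\tag{10}
$$
The $e_j$ are martingale differences. Their conditional variance is at most $4m$, because the density is at most two.

Define two planned trajectories by $x_0^\pm=\beta m$ and $x_j^\pm=x_{j-1}^\pm\pm\gamma_j\psi_j(x_{j-1}^\pm)$. Say the plan has *margin* $h$ if each $\psi_j$ is constant within distance $h$ of $x_{j-1}^+$, and likewise near $x_{j-1}^-$. Until $X$ is more than $h$ from $x^\xi$, the two have the same steering term. If $L\le h/2$, Kolmogorov's inequality gives
$$
\mathbb P\Big\{\max_{j\le L}|X_j-x_j^\xi|>h\Big\}\le CLm/h^2.\tag{11}
$$
Put $\kappa=\min(\beta,1-\beta)/2$. A *splitting step* takes $J$ to be the first $\lfloor\kappa m\rfloor$ indices and $J'$ to be the last $\lfloor\kappa m\rfloor$. Then $\psi=1$ within distance $\kappa m$ of $\beta m$. In this range the two trajectories move in opposite directions, at a speed of order $\sqrt m$.

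**The $3/2$-power law.** Take the largest allowed $L$, so that $L=o(\sqrt m)$. Begin with $\lfloor L/2\rfloor$ splitting steps. They bring the plan to $\beta m\pm d$, where $d\asymp L\sqrt m=o(m)$. This phase has margin $\kappa m/2$, so Eq. (11) gives $\mathbb E[\xi\psi_j(X_{j-1})]\ge-CL/m$ at each step. Its steering terms therefore contribute at least $-CL^2/\sqrt m\ge-CL$ to $\mathbb EX_L$.

For the remaining steps, let $J$ consist of $\lfloor d/2\rfloor$ indices in $(\beta m-d/2,\beta m+d/2)$, and let $J'$ be the last $\lfloor d/2\rfloor$ indices. Now $\psi=0$ near $x^-$ and $\psi=1$ near $x^+$. The point $x^+$ moves only $O(L\sqrt d)=o(m)$, so the plan has margin $d/2$.

By Eq. (11), the probability of leaving the plan is at most $C/L$. This is at most $1/4$ when $C_0$ is large. Since $0\le\psi\le1$, each of these steps has $\mathbb E[\xi\psi_j(X_{j-1})]\ge1/2-1/4$. Summing Eq. (10) gives, for large $m$,
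$$
\mathbb EX_L-\beta m\ge cL\sqrt d-CL\ge c'L^{3/2}m^{1/4}.
$$
By Eq. (9), $\overline\Gamma\ge c'(L/\sqrt m)^{3/2}\asymp\zeta^{3/2}$. This completes (a).

**The finite horizon.** Fix $\varepsilon>0$, and write $y^\pm=m-x^\pm$ and $\eta=\kappa/3$. Use $O(\sqrt m)$ splitting steps to reach $y^-=(1+3\eta)y^+$. This moves each point by at most $\kappa m/2$. Here and below, targets are met up to a rounding error $O(\sqrt m)$.

Then repeat the following stage. Let $y$ be the current target value of $y^+$, and put $k=\lfloor\eta y/2\rfloor$. Let $J$ consist of $k$ indices in $[m-(1+\eta)y,\ m-(1+\eta/2)y]$, an interval between the two points.

1. Take $J'$ to be the last $k$ indices. Then $\psi(x^+)=1$ and $\psi(x^-)=0$, so only $x^+$ advances. Continue until $y^+=(1-\eta/4)y$.
2. Take $J'$ to be the first $k$ indices. Then $\psi(x^+)=0$ and $\psi(x^-)=-1$, so only $x^-$ advances. Continue until $y^-=(1-\eta/4)(1+3\eta)y$. This is at least $(1+2\eta)y$, so $x^-$ stays away from $J$.

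The stage restores the ratio $y^-/y^+$ and multiplies $y$ by $1-\eta/4$. Each point travels $O(y)$ at a speed of order $\sqrt y$, so the stage takes $O(\sqrt y)$ steps. Stop once $y\le\varepsilon m$.

The durations form a geometric series. For large $m$, the whole plan therefore takes at most $L=\lceil C_2\sqrt m\rceil$ steps, where $C_2$ does not depend on $\varepsilon$. Pad it with idle steps. This value of $L$ is allowed when $\zeta\ge C_1$, for a suitable $C_1$.

The plan has margin at least $c\varepsilon m$, so the probability in Eq. (11) tends to zero. Thus $X_L\ge(1-3\varepsilon)m$ with probability tending to one. Since $\varepsilon$ was arbitrary, Eq. (9) gives $\overline\Gamma\to1-\beta$. The independently ranked test point exceeds the threshold with probability at least $\mathbb E\Lambda-1/|G_b|$, so $\Gamma\to1-\beta$ as well. ∎
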